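\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\mathsf{T}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Totally Positive Copulas and Almost-Continuous Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the bivariate distributions that are totally positive of
all orders (TP$_\infty$). A copula has a TP$_\infty$ distribution if and
only if it is a limit of Markov products of maximum correlation B-spline
copulas, of any prescribed degree and with free knots. From this we
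derive a converse to the Karlin--McGregor theorem: a distribution on the
plane is TP$_\infty$ if and only if it is the joint law, at two times, of
an almost-continuous diffusion. This is a strong Markov process, in
general time-inhomogeneous, which may jump but cannot cross an
independent copy of itself without meeting it. We prove also that for a
Markov product of any number of copulas with TP$_2$ distributions, each
within $\delta$ of the Fr\'echet--Hoeffding upper bound, every minor of
order $r$ is at least $-6r^4\delta$. The diffusion can be given
continuous paths for every B-spline copula with a totally positive
parameter matrix, but not for the copula of the minimum and maximum of
two independent uniform variables.

\medskip\noindent
\textbf{Keywords} Almost-continuous diffusion $\cdot$ B-spline copula
$\cdot$ Fr\'echet--Hoeffding upper bound $\cdot$ Karlin--McGregor theorem
$\cdot$ Markov product $\cdot$ Total positivity of order $r$
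\end{abstract}

\section{Introduction: A review of two sources of total positivity}

A family of copulas built from spline functions was introduced by Dou,
Kuriki, Lin and Richards \cite{DKLR}. Fix a degree $d\ge0$ and knots
$0=t_0<t_1<\cdots<t_m=1$, with each end knot counted $d+1$ times. We call
$\max_i(t_i-t_{i-1})$ the \emph{mesh}. Let $N_1,\ldots,N_n$, $n=m+d$, be
the corresponding B-splines, normalized to have sum one, and put
\[
 q_k=\int_0^1N_k(t)\,\dd t,\qquad \phi_k=\frac{N_k}{q_k},\qquad
 \Phi_k(u)=\int_0^u\phi_k(t)\,\dd t .
\]
For a nonnegative matrix $R=(r_{k\ell})$ whose $k$th row and $k$th column
both have sum $q_k$, the \emph{B-spline copula} is
\begin{equation}\label{CR}
 C(u,v;R)=\sum_{k=1}^n\sum_{\ell=1}^n r_{k\ell}\Phi_k(u)\Phi_\ell(v),
\end{equation}
$u,v\in[0,1]$. The correlation is largest for $R=Q=\mathrm{diag}(q_k)$,
which gives the \emph{maximum correlation copula}
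\begin{equation}\label{Cstar}
 C^*(u,v)=\sum_{k=1}^n q_k\Phi_k(u)\Phi_k(v).
\end{equation}
For $m=1$ this is the Bernstein copula of Baker \cite{Baker}. For $d=0$
we call it a \emph{histogram copula}; in that case $V$ is uniformly
distributed on the knot interval that contains $U$.

A matrix or kernel is \emph{totally positive of order $r$} (TP$_r$) if
its minors of order at most $r$ are nonnegative. It is \emph{totally
positive} (TP$_\infty$) if this holds for every $r$; see Karlin
\cite{Karlin}. Dou, et al.\ \cite{DKLR} proved that the density of $C^*$
is TP$_\infty$. For equally spaced knots they proved also that $C^*$
tends to the Fr\'echet--Hoeffding upper bound $M(u,v)=\min\{u,v\}$ as
$m\to\infty$.

An older source of total positivity is the theorem of Karlin and McGregor
\cite{KM}. For a strong Markov process on the line with continuous paths,
a minor of the transition function is the probability that independent
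copies of the process reach prescribed sets without meeting. Every such
minor is therefore nonnegative.

It is natural to ask whether these constructions account for all
TP$_\infty$ distributions. For finite matrices the corresponding question
is settled. The factorization theorem of Whitney \cite{Whitney} and
Loewner \cite{Loewner} led Frydman and Singer \cite{FS} to identify the
nonsingular totally positive stochastic matrices with the transition
matrices of time-inhomogeneous birth and death processes; see also
Goodman \cite{Goodman} and Brenti \cite{Brenti}. Totally positive
convolution kernels were classified analytically by Schoenberg
\cite{Schoenberg}. When an entire process with totally positive
transitions is given, conclusions about its paths were drawn by Karlin
and McGregor \cite{KM2} and by Lowther \cite{Lowther}. We know of no
earlier converse that starts from a single, general, bivariate
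distribution.

The main purpose of this paper is to prove such a converse, with no
assumption of smoothness, strict positivity or invariance. We show that
the copulas (\ref{Cstar}) generate all copulas with TP$_\infty$
distributions. We then show that each TP$_\infty$ distribution is
exactly, and not only in the limit, the two-time law of an
almost-continuous diffusion, a class of processes introduced by Lowther.

Section \ref{sec:def} contains the definitions and the main theorem. The
generation by B-spline copulas is proved in Section \ref{sec:gen}, where
we also describe the symmetric case. In Section \ref{sec:two} we show,
with an explicit bound, that products of TP$_2$ factors close to $M$ are
nearly TP$_r$ for each $r$. The diffusion is constructed in Section
\ref{sec:diff}. Finally, Section \ref{sec:cont} shows that its paths can
be made continuous for the copulas (\ref{CR}) with totally positive $R$,
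but not in general.

\section{Totally positive distributions and diffusions}\label{sec:def}

For intervals $I$ and $J$ we write $I<J$ if $x<y$ whenever $x\in I$ and
$y\in J$. A distribution $\mu$ on $\mathbb R^2$, or a random pair with
this distribution, is called TP$_r$ if
\begin{equation}\label{minor}
 \det\bigl(\mu(I_i\times J_j)\bigr)_{s\times s}\ge0
\end{equation}
for all $s\le r$ and all intervals $I_1<\cdots<I_s$ and $J_1<\cdots<J_s$.
We refer to these determinants as the \emph{minors} of $\mu$. A
distribution with a TP$_r$ density is TP$_r$, and the converse holds for
continuous densities. The case $r=2$ is studied in detail by D\"umbgen
and M\"osching \cite{DM}. Let $\cT_r$ be the set of copulas whose
distribution is TP$_r$. This requirement is stronger than total
positivity of the function $C(u,v)$; see Example \ref{ex:frechet}.

The \emph{Markov product} of two copulas, due to Darsow, et al.\
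\cite{DNO}, is
\[
 (A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,\dd t .
\]
It is the copula of $(U,W)$ when $U,V,W$ is a Markov chain with
$(U,V)\sim A$ and $(V,W)\sim B$. The operators $T_Af(u)=E[f(V)\mid U=u]$
are contractions of $L^2(0,1)$, and $T_{A*B}=T_AT_B$. Limits of copulas
are taken in the supremum norm $\|\cdot\|_\infty$. In this norm the
copulas form a compact set, and the product is continuous in each factor
separately \cite{DNO}.

Let $(X_t)_{0\le t\le1}$ be a real process with c\`adl\`ag paths, and let
$(\cF_t)$ be its natural filtration, completed and made right-continuous.
The process is \emph{strong Markov} if, for each $t$ and each bounded
Borel function $\psi$, there is a bounded Borel function $f$ such that
\begin{equation}\label{SM}
 E[\psi(X_t)\mid\cF_\tau]=f(\tau,X_\tau)
\end{equation}
for all stopping times $\tau\le t$. By the monotone class theorem it is
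enough to consider bounded Lipschitz $\psi$. By the optional stopping and
optional section theorems \cite{DellacherieMeyer}, (\ref{SM}) holds if
and only if $f(s,X_s)$, $s\le t$, is an almost surely right-continuous
version of the martingale $E[\psi(X_t)\mid X_w,\,w\le s]$.

Following Lowther \cite{Lowther}, we call $X$ an \emph{almost-continuous
diffusion} if it is c\`adl\`ag, continuous in probability and strong
Markov, and if, for an independent copy $X'$ and all $s<t$,
\begin{equation}\label{AC}
 \Pr\bigl(X_s<X'_s,\ X_t>X'_t,\ X_w\ne X'_w\text{ for all }w\in(s,t)\bigr)=0 .
\end{equation}
Strong Markov processes with continuous paths are examples, and so are
birth and death processes on a finite set.

\begin{theorem}\label{thm:main}
Let $d\ge0$ be fixed. For a copula $C$, the following are equivalent.
\begin{itemize}
\item[(i)] $C\in\cT_\infty$.
\item[(ii)] $C=\lim_n A_{n,1}*\cdots*A_{n,k_n}$, where the $A_{n,k}$ are
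maximum correlation B-spline copulas of degree $d$, and the largest mesh
in the $n$th product tends to zero.
\item[(iii)] $C=\lim_n A_{n,1}*\cdots*A_{n,k_n}$, where $A_{n,k}\in\cT_2$
and $\max_k\|M-A_{n,k}\|_\infty\to0$.
\item[(iv)] $C$ is the joint distribution function of $(X_0,X_1)$ for
some almost-continuous diffusion $X$.
\end{itemize}
\end{theorem}

We prove (i)$\Rightarrow$(ii)$\Rightarrow$(iii) in Section \ref{sec:gen},
(iii)$\Rightarrow$(i) in Section \ref{sec:two}, and
(i)$\Leftrightarrow$(iv), for arbitrary marginals, in Section
\ref{sec:diff}. The following facts, familiar for densities, are needed
throughout. A distribution is \emph{comonotone} if its support is totally
ordered in the coordinatewise order. There is exactly one comonotone
distribution with given marginals.

\begin{lemma}\label{lem:basic}
(a) The TP$_r$ property is preserved by weak limits and by nondecreasing
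transformations of the coordinates. Comonotone distributions are
TP$_\infty$.

(b) If $X,Y,Z$ is a Markov chain and $(X,Y)$ and $(Y,Z)$ are TP$_r$, then
$(X,Z)$ is TP$_r$.

(c) Let $(X,Y)$ be TP$_2$, and let $\kappa_x$ be the conditional law of
$Y$ given $X=x$. Then, for almost all pairs $x<x'$ of independent values
of $X$,
\begin{equation}\label{mlr}
 \kappa_x(J_1)\kappa_{x'}(J_2)-\kappa_x(J_2)\kappa_{x'}(J_1)\ge0
 \quad\text{for all intervals }J_1<J_2 .
\end{equation}
Further, if $g$ is nondecreasing and $g(Y)$ is integrable, then
$E[g(Y)\mid X]$ is almost surely a nondecreasing function of $X$.
\end{lemma}

\begin{proof}
(a) The inequality (\ref{minor}) passes to a weak limit if no endpoint is
an atom of the limiting marginals. The indicators of any ordered family
of intervals are pointwise limits of those of such families. Next, the
inverse images of ordered intervals under a nondecreasing map are ordered
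intervals. Finally, for a comonotone distribution, every term of the
determinant vanishes except the diagonal one.

(b) Let $\mathcal P$ be a finite partition of the line into intervals. By
the Binet--Cauchy formula, the matrix with entries
\[
 \sum_{L\in\mathcal P}\Pr(X\in I_i\mid Y\in L)\,\Pr(Z\in J_j\mid Y\in L)\,\Pr(Y\in L)
\]
has a nonnegative determinant. Along refining partitions that generate
the Borel sets, the entries tend to $\Pr(X\in I_i,Z\in J_j)$, by the
martingale convergence theorem and the Markov property.

(c) For fixed $J_1<J_2$, the left side of (\ref{mlr}) has a nonnegative
integral over every rectangle $I_1\times I_2$ with $I_1<I_2$. It is
therefore nonnegative almost everywhere on $\{x<x'\}$. We apply this to
intervals with rational endpoints and approximate the others. For the
last statement, (\ref{minor}) shows that the laws of $Y$ given $X\in L$,
$L\in\mathcal P$, increase stochastically with $L$. Hence so do the
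conditional means of $g(Y)$, and we use martingale convergence again.
\end{proof}

In particular, each $\cT_r$ is a compact semigroup under the Markov
product.

\section{Markov products: Generation by the B-spline copulas}\label{sec:gen}

Let $P=(p_{ij})$ be a nonnegative $n\times n$ matrix whose entries have
sum one. Divide the two axes into consecutive intervals whose lengths are
the row sums and the column sums of $P$, respectively. The
\emph{checkerboard copula} $C_P$ spreads the mass $p_{ij}$ uniformly over
the $(i,j)$th rectangle. If $P^{(n)}$ lists the masses that a copula $C$
gives to the squares of the regular $n\times n$ grid, then
$\|C_{P^{(n)}}-C\|_\infty\le2/n$.

We use the theorem that every square totally positive matrix is a product
of nonnegative bidiagonal matrices. It is due to Whitney \cite{Whitney}
and Loewner \cite{Loewner} in the nonsingular case, and to Cryer
\cite{Cryer} in general; see also \cite{Fallat}. The next lemma restates
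it for copulas. The relation between comonotone couplings and averaging
over intervals, on which part (b) rests, appears also in Boubel and
Juillet \cite{BJ}.

\begin{lemma}\label{lem:whitney}
Let $P$ be totally positive, with entries of sum one.

(a) There is a Markov chain $K_0,\ldots,K_N$ on $\{1,\ldots,n\}$ with
$\Pr(K_0=i,K_N=j)=p_{ij}$ such that, for each $k$, either
$K_k-K_{k-1}\in\{0,1\}$ almost surely or $K_k-K_{k-1}\in\{-1,0\}$ almost
surely.

(b) The copula $C_P$ is a Markov product of finitely many histogram
copulas.
\end{lemma}

\begin{proof}
Write $P=B_1\cdots B_N$ with nonnegative bidiagonal factors, and give the
path $(i_0,\ldots,i_N)$ the probability $\prod_kB_k(i_{k-1},i_k)$. This
proves (a). Note that each pair $(K_{k-1},K_k)$ is comonotone.

For (b), divide $[0,1]$ into consecutive intervals $L_{k,i}$ of lengths
$\Pr(K_k=i)$, and let $A_k$ be the histogram copula of this partition.
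Let $W_0,\ldots,W_{N+1}$ be a Markov chain with $(W_k,W_{k+1})\sim A_k$,
and let $K'_k$ be the index $i$ for which $W_k,W_{k+1}\in L_{k,i}$. Then
$K'$ is a Markov chain, and $\Pr(K'_{k-1}=i,K'_k=j)$ is the length of
$L_{k-1,i}\cap L_{k,j}$. This is the comonotone distribution with the
marginals of $(K_{k-1},K_k)$, so $K'$ has the same law as $K$. Given
$K'$, the variables $W_0$ and $W_{N+1}$ are independent and uniform on
$L_{0,K'_0}$ and $L_{N,K'_N}$. Hence $A_0*\cdots*A_N=C_P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii)]
For $\delta>0$, let $\mathcal S_\delta$ be the closure of the set of
finite products of copulas (\ref{Cstar}) of degree $d$ and mesh less than
$\delta$. By separate continuity, $\mathcal S_\delta$ is closed under the
Markov product. We show in three steps that it contains $\cT_\infty$.

First, let $A$ be a histogram copula of mesh less than $\delta$. Replace
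each interior knot $t_j$ by the $d+1$ knots
$t_j,t_j+\varepsilon,\ldots,t_j+d\varepsilon$. As $\varepsilon\to0$, the
B-splines of degree $d$ converge boundedly and almost everywhere to the
B-splines with knots of multiplicity $d+1$. These are the Bernstein
polynomials of degree $d$ on the separate knot intervals. The copulas
(\ref{Cstar}) therefore tend to a copula $B\in\mathcal S_\delta$ whose
density is positive inside the diagonal squares and zero elsewhere. The
operator $T_B$ is a nonnegative definite contraction, and its fixed
points are the functions that are constant on each knot interval. Hence
$T_B^k\to T_A$ strongly, and $A\in\mathcal S_\delta$.

Second, let $A$ be any histogram copula. Choose two refinements of its
partition, each of mesh less than $\delta$, that have no knots in common
other than those of $A$. Let $A'$ and $A''$ be their histogram copulas.
Then $T_{A'}$ and $T_{A''}$ are orthogonal projections whose ranges
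intersect in the range of $T_A$. By von Neumann's theorem on alternating
projections, $(T_{A'}T_{A''})^k\to T_A$ strongly. Thus
$A\in\mathcal S_\delta$.

Third, if $C\in\cT_\infty$ then the matrices $P^{(n)}$ are totally
positive. By Lemma \ref{lem:whitney}, $C_{P^{(n)}}\in\mathcal S_\delta$,
and so $C\in\mathcal S_\delta$. Since $\delta$ is arbitrary, (ii)
follows.

Finally, the copulas (\ref{Cstar}) belong to $\cT_\infty$ by \cite{DKLR}.
If the mesh is less than $\delta$ then $|U-V|\le(d+1)\delta$ almost
surely, so that $\|M-C^*\|_\infty\le(d+1)\delta$. Hence (ii) implies
(iii).
\end{proof}

Since $\cT_\infty$ is a closed semigroup, the equivalence of (i) and (ii)
holds also without the condition on the mesh. Free knots are necessary,
because equally spaced knots produce only distributions that are
invariant under $(u,v)\mapsto(1-u,1-v)$.

Dou, et al.\ \cite{DKLR} consider (\ref{Cstar}) more generally for any
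\emph{order-complete weak Tchebycheff system} of densities with
$\sum_kq_k\phi_k=1$. This means that the $\phi_k$ are linearly
independent and that $\phi_k(t)$ is totally positive in $(k,t)$. For
symmetric copulas, this wider family is dense without taking any
products.

\begin{theorem}\label{thm:sym}
For a copula $C$, the following are equivalent.
\begin{itemize}
\item[(i)] $C\in\cT_\infty$, and $C(u,v)=C(v,u)$ for all $u,v$.
\item[(ii)] $C$ is a limit of copulas (\ref{Cstar}) formed from
order-complete weak Tchebycheff systems.
\item[(iii)] There is $A\in\cT_\infty$ such that, with
$\Phi_\theta(u)=\partial_1A(\theta,u)$,
\[
 C(u,v)=\int_0^1\Phi_\theta(u)\Phi_\theta(v)\,\dd\theta .
\]
\end{itemize}
In particular, an exchangeable pair with uniform marginals and a
TP$_\infty$ distribution extends to an infinite exchangeable sequence.
\end{theorem}

\begin{proof}
By the Binet--Cauchy formula and Lemma \ref{lem:basic}, each of (ii) and
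(iii) implies (i).

Assume (i), so that $P^{(n)}$ is symmetric and totally positive. We first
approximate it by a nonsingular matrix, using Whitney's perturbation
\cite{Whitney}. Suppose that its rank is $k<n$. Multiply it on both sides
by $(\varepsilon^{(i-j)^2})$, a matrix which has positive minors for
$0<\varepsilon<1$ and tends to the identity as $\varepsilon\to0$. All
minors of order at most $k$ become positive. Adding $\varepsilon$ to the
$(1,1)$ entry now raises the rank, and keeps symmetry and total
positivity. After repeating this step and normalizing, we obtain
symmetric, nonsingular, totally positive matrices $P_n$ with
$C_{P_n}\to C$.

The triangular factors of $P_n$ are totally positive \cite{Cryer}. By
symmetry and uniqueness of the factorization, $P_n=B^\tr B$ with
$B=(b_{kj})$ nonsingular and totally positive. Put $b_k=\sum_jb_{kj}$,
and let $A_n\in\cT_\infty$ be the checkerboard copula of the matrix
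$(b_kb_{kj})$. This matrix has row sums $q_k=b_k^2$ and the same column
sums as $P_n$. Consequently,
\[
 C_{P_n}(u,v)=\int_0^1\partial_1A_n(\theta,u)\,\partial_1A_n(\theta,v)\,\dd\theta .
\]
The right side has the form (\ref{Cstar}), with step densities $\phi_k$
obtained from $B$ by positive scalings of its rows and columns. This
proves (ii). Along a subsequence, $A_n\to A\in\cT_\infty$. The functions
$A_n(\cdot,u)$ are concave by Lemma \ref{lem:basic}(c), so their
derivatives converge almost everywhere. Bounded convergence gives (iii).
\end{proof}

\section{Markov products: From order two to all orders}\label{sec:two}

A copula in $\cT_2$ may have negative minors of order three. We now show
that these defects do not accumulate in a product of factors close to
$M$.

\begin{theorem}\label{thm:rate}
Let $A_1,\ldots,A_N\in\cT_2$ satisfy $\|M-A_k\|_\infty\le\delta$. Then,
whatever the value of $N$, every minor of order $r$ of the distribution
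of $A_1*\cdots*A_N$ is at least $-6r^4\delta$.
\end{theorem}

The implication (iii)$\Rightarrow$(i) in Theorem \ref{thm:main} follows
by letting $\delta\to0$. The proof of Theorem \ref{thm:rate} requires two
lemmas. The first says that a determinant can be negative only through
two overlapping transpositions.

\begin{lemma}\label{lem:det}
Let $(a_{ij})$ be an $r\times r$ TP$_2$ matrix, $r\ge3$. For a
permutation $\sigma$ put $w(\sigma)=\prod_ia_{i\sigma(i)}$, and let $w_i$
be the value of $w$ at the transposition $(i,i+1)$. Then
\[
 \det(a_{ij})\ge-r!\max_{1\le i\le r-2}\min\{w_i,w_{i+1}\}.
\]
\end{lemma}

\begin{proof}
By the TP$_2$ property, exchanging the two values of an inversion of
$\sigma$ does not decrease $w(\sigma)$. Thus $w$ is nonincreasing in the
Bruhat order. If $\sigma$ does not preserve $\{1,\ldots,i\}$, then a
reduced word for $\sigma$ contains $(i,i+1)$. By the subword property
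\cite[Chapter 2]{BB}, it follows that $w(\sigma)\le w_i$.

Let $\lambda$ be the maximum in the statement. The set
$S=\{i:w_i>\lambda\}$ contains no two consecutive integers. Consider the
permutations that preserve $\{1,\ldots,i\}$ for every $i\notin S$. Their
total contribution to the determinant is a product of principal minors of
orders one and two, which is nonnegative. Every other permutation has
$w(\sigma)\le\lambda$.
\end{proof}

The second lemma bounds the effect of a crossing of two independent
particles by the variance that is lost in one step.

\begin{lemma}\label{lem:cross}
Let $A$ be a copula with a TP$_2$ step density $a$, and suppose that
$\|M-A\|_\infty\le\delta$. For every bounded nondecreasing function $H$,
\begin{equation}\label{cross}
 \Gamma:=\int_{x<x',\,y<y'}a(x,y')\,a(x',y)\bigl(H(y')-H(y)\bigr)^2
 \le12\,\delta\bigl(\|H\|_2^2-\|T_AH\|_2^2\bigr).
\end{equation}
\end{lemma}

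\begin{proof}
Let $\mu$ be the distribution of $(U,V)\sim A$. For every $x$,
\begin{equation}\label{flux}
 \Pr(U\le x<V)=\Pr(V\le x<U)=x-A(x,x)\le\delta .
\end{equation}
Fix $p\le q$, and put $\alpha(x)=\Pr(V>q\mid U=x)$ and
$\beta(x)=\Pr(V\le p\mid U=x)$. Then $\alpha$ is nondecreasing and
$\beta$ is nonincreasing. We claim that
\begin{equation}\label{growth}
 \int_0^x\alpha\le6\delta\,\alpha(x)\quad(x\le q),\qquad
 \int_x^1\beta\le6\delta\,\beta(x)\quad(x\ge p).
\end{equation}
The first inequality is clear if $x\le3\delta$. Otherwise, let
$I=(0,x-3\delta]$, $L=(x-3\delta,x]$ and $J=(q,1]$. By (\ref{flux}),
$\mu(I\times L)\le\delta\le\mu(L\times L)$. The TP$_2$ inequality
\[
 \mu(I\times J)\,\mu(L\times L)\le\mu(I\times L)\,\mu(L\times J)
\]
then gives $\mu(I\times J)\le\mu(L\times J)\le3\delta\,\alpha(x)$, as
required. The second inequality follows by reflection.

Separating the cases $x'\le p$ and $x'>p$, we obtain from (\ref{growth})
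\begin{equation}\label{ab}
 \int_{x<x'}\alpha(x)\beta(x')
 \le6\delta\int_0^p\alpha\beta+6\delta\int_0^1\alpha(x)\beta(\max\{x,p\})\,\dd x
 \le12\,\delta\int_0^1\alpha\beta .
\end{equation}
For almost all $y<y'$,
\[
 \bigl(H(y')-H(y)\bigr)^2=\iint\1\bigl\{y\le\min\{z,z'\},\ y'>\max\{z,z'\}\bigr\}\,\dd H(z)\,\dd H(z').
\]
We take $p=\min\{z,z'\}$ and $q=\max\{z,z'\}$ in (\ref{ab}), and
integrate with respect to $\dd H(z)\,\dd H(z')$. The left side becomes
$\Gamma$. The integral on the right becomes
\[
 \int_0^1\int_{y<y'}a(x,y)\,a(x,y')\bigl(H(y')-H(y)\bigr)^2\,\dd y\,\dd y'\,\dd x
 =E\bigl[\mathrm{Var}(H(V)\mid U)\bigr],
\]
and this equals $\|H\|_2^2-\|T_AH\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma \ref{lem:basic}(b) we may suppose that $r\ge3$. We may suppose
also that each $A_k$ has a TP$_2$ step density. Indeed, replacing $A_k$
by its $n\times n$ checkerboard copula increases $\delta$ by at most
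$2/n$, and the corresponding operators converge strongly to $T_{A_k}$.

Let $\Delta=\{x\in[0,1]^r:x_1<\cdots<x_r\}$. For a vector
$f=(f_1,\ldots,f_r)$ of bounded functions, define
\[
 D_f(x)=\det\bigl(f_j(x_i)\bigr),\qquad e(f)=\int_\Delta D_f(x)^-\,\dd x,
\]
where $z^-=\max\{-z,0\}$. Given intervals $J_1<\cdots<J_r$, write each
$\1_{J_j}$ as a difference of two nondecreasing indicator functions, and
let $H^N$ be the sum of these $2r$ functions. Put
$f^N=(\1_{J_1},\ldots,\1_{J_r})$, and define recursively
\[
 f^{k-1}=T_{A_k}f^k,\qquad H^{k-1}=T_{A_k}H^k .
\]
The operators preserve monotonicity. Hence, for $y<y'$,
\begin{equation}\label{rows}
 \sum_j|f^k_j(y)|\le1,\qquad \sum_j|f^k_j(y')-f^k_j(y)|\le H^k(y')-H^k(y).
\end{equation}
The minor (\ref{minor}) of the product is the integral of $D_{f^0}$ over
$I_1\times\cdots\times I_r$, so it is at least $-e(f^0)$. Also,
$e(f^N)=0$.

Consider one step, and write $a$ for the density of $A_k$, $f=f^k$ and
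$H=H^k$. With $K(x,y)=\det(a(x_i,y_j))$, the continuous Binet--Cauchy
formula gives
\[
 D_{f^{k-1}}(x)=\int_\Delta K(x,y)D_f(y)\,\dd y .
\]
Bounding $|K|$ by the permanent, we find that
$\int_\Delta|K(x,y)|\,\dd x\le1$. Therefore
\begin{equation}\label{step}
 e(f^{k-1})\le e(f^k)+\int_\Delta\int_\Delta K(x,y)^-\,|D_f(y)|\,\dd x\,\dd y .
\end{equation}

Let $d_i=H(y_{i+1})-H(y_i)$. In $D_f(y)$, subtract row $i+1$ from rows
$i$ and $i+2$. A determinant is bounded by the product of the $\ell^1$
norms of its rows, so (\ref{rows}) yields
\[
 |D_f(y)|\le d_id_{i+1}\le\tfrac12(d_i^2+d_{i+1}^2),\qquad i=1,\ldots,r-2 .
\]
We use this for the index $i$ that attains the maximum in Lemma
\ref{lem:det}, applied to the matrix $(a(x_i,y_j))$. It follows that
\[
 K(x,y)^-\,|D_f(y)|\le\frac{r!}{2}\sum_{i=1}^{r-1}w_id_i^2 .
\]

In the $i$th term, integrate each $y_j$ with $j\ne i,i+1$ over all of
$[0,1]$; each such integral equals one. For a fixed value of
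$(x_i,x_{i+1})$, the other $x_j$ range over a set of increasing
$(r-2)$-tuples. These sets are disjoint for different $i$, so their total
volume is at most $1/(r-2)!$. Thus the double integral in (\ref{step}) is
at most $\frac12r(r-1)\Gamma$, and Lemma \ref{lem:cross} gives
\[
 e(f^{k-1})\le e(f^k)+6r^2\delta\bigl(\|H^k\|_2^2-\|H^{k-1}\|_2^2\bigr).
\]
We sum over $k$. All the $H^k$ have the same mean, and $0\le H^N\le2r$.
Hence $\|H^N\|_2^2-\|H^0\|_2^2\le\mathrm{Var}(H^N)\le r^2$, and so
$e(f^0)\le6r^4\delta$.
\end{proof}

\begin{example}\label{ex:frechet}
Let $\Pi(u,v)=uv$ and $F_\theta=\theta M+(1-\theta)\Pi$, $0<\theta<1$.
These copulas are stochastically increasing in both variables. They are
also TP$_\infty$ as functions, being Green's kernels in the sense of
\cite[Chapter 3]{Karlin}. The $n$th Markov power of $F_{1-1/n}$ tends to
$F_{1/e}$. However, if $I_1<I_2<I_3$ are the thirds of $[0,1]$, then the
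minor of $F_{1/e}$ with rows $I_1,I_2$ and columns $I_2,I_3$ is negative.
Thus neither of these two weaker properties can replace membership of
$\cT_2$ in Theorems \ref{thm:main} and \ref{thm:rate}.
\end{example}

\section{Diffusions: A converse to the Karlin--McGregor theorem}\label{sec:diff}

The following result contains the equivalence of (i) and (iv) in Theorem
\ref{thm:main}.

\begin{theorem}\label{thm:diff}
A pair $(\xi,\eta)$ of real random variables is TP$_\infty$ if and only
if it has the same distribution as $(X_0,X_1)$ for some almost-continuous
diffusion $X$. If the pair is TP$_\infty$ and, in addition,
$E[\eta^2]<\infty$ and $E[\eta\mid\xi]=\xi$, then $X$ can be chosen to be
a martingale.
\end{theorem}

We wish to pass to the limit in the Markov chains provided by Theorem
\ref{thm:main}(iii). A limit of Markov chains need not be Markov. Also,
our chains may mix completely on an interval within a vanishing fraction
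of their steps. We handle both difficulties by replacing the state with
the conditional mean of the final value, and by measuring time by the
variance of that mean. The Markov property is then carried to the limit
by the Lipschitz property below, a device due to Kellerer
\cite{Kellerer}. Lowther \cite{Lowther} proves a related limit theorem
for processes that are already diffusions, assuming that the limit is
continuous in probability.

\begin{lemma}\label{lem:lip}
Let $(X,Y)$ be TP$_2$, let $g$ be nondecreasing with $g(Y)$ integrable,
and put $h(X)=E[g(Y)\mid X]$. For every bounded $1$-Lipschitz function
$\psi$, there is a $1$-Lipschitz function $\tilde\psi$, with the same
bound, such that $E[\psi(g(Y))\mid X]=\tilde\psi(h(X))$.
\end{lemma}

\begin{proof}
Write $\chi(X)=E[\psi(g(Y))\mid X]$. The functions $g\pm\psi\circ g$ are
nondecreasing. By Lemma \ref{lem:basic}(c), so are $h\pm\chi$ on a set of
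full measure. On that set $|\chi(x)-\chi(x')|\le|h(x)-h(x')|$. Thus
$\chi$ is a $1$-Lipschitz function of $h$, which we extend to the line
and truncate.
\end{proof}

To verify (\ref{AC}) we use the following result of Lowther
\cite[Lemma 3.2]{Lowther}.

\begin{lemma}\label{lem:lowther}
Let $X$ be c\`adl\`ag and continuous in probability. Suppose that
\begin{multline*}
 E[G;\,X_s<a,\,X_t\in J_2]\;E[G';\,X_s>a,\,X_t\in J_1]\\
 \le E[G;\,X_s<a,\,X_t\in J_1]\;E[G';\,X_s>a,\,X_t\in J_2]
\end{multline*}
for all $s<t$, all $a\in\mathbb R$, all bounded open intervals $J_1<J_2$,
and all nonnegative $\sigma(X_w,w\le s)$-measurable $G$ and $G'$. Then
(\ref{AC}) holds.
\end{lemma}

Integration of (\ref{mlr}) shows that the displayed inequality holds for
every Markov process whose pairs $(X_s,X_t)$ are TP$_2$. The main step of
the construction is the next lemma.

\begin{lemma}\label{lem:mart}
Let $(U,V)$ have distribution function $C\in\cT_\infty$, and let
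$g\in L^2(0,1)$ be nondecreasing. There is an almost-continuous diffusion
$Z$ which is a martingale and for which $(Z_0,Z_1)$ has the distribution
of $(E[g(V)\mid U],\,g(V))$.
\end{lemma}

\begin{proof}
By Section \ref{sec:gen}, $C$ is the limit of products
$C_n=A_{n,1}*\cdots*A_{n,k_n}$ with $A_{n,k}\in\cT_2$ and
$\delta_n=\max_k\|M-A_{n,k}\|_\infty\to0$. For fixed $n$, let
$U_0,\ldots,U_{k_n}$ be a Markov chain with $(U_{k-1},U_k)\sim A_{n,k}$.
Define the martingale
\[
 Y_k=E[g(U_{k_n})\mid U_k]=h_k(U_k).
\]
By Lemma \ref{lem:basic}, the functions $h_k$ are nondecreasing, and all
pairs $(U_k,U_\ell)$ and $(Y_k,Y_\ell)$ are TP$_2$.

\smallskip
(i) \emph{The increments are small.} Suppose first that $|g|\le L$. Each
set $\{h_k>y\}$ is an interval reaching to $1$, or is empty. Integrating
(\ref{flux}) over $y\in[-L,L]$, we obtain
$E|h_k(U_k)-h_k(U_{k-1})|\le4L\delta_n$. Since $Y_{k-1}$ is the best
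approximation to $Y_k$ by a function of $U_{k-1}$,
\[
 E(Y_k-Y_{k-1})^2\le E\bigl(h_k(U_k)-h_k(U_{k-1})\bigr)^2\le8L^2\delta_n .
\]
In general, let $g_L$ be $g$ truncated at $\pm L$. By linearity,
$\|Y_k-Y_{k-1}\|_2\le L\sqrt{8\delta_n}+\|g-g_L\|_2$. Therefore
$\varepsilon_n=\max_kE(Y_k-Y_{k-1})^2$ tends to zero.

\smallskip
(ii) \emph{The limit process.} Let $v_k=E(Y_k-Y_0)^2$. This sequence is
nondecreasing, has increments at most $\varepsilon_n$, and is bounded by
$\|g\|_2^2$. For $0\le t<1$, let $k(t)$ be the least $k$ with
$v_k\ge t\,v_{k_n}$, and let $k(1)=k_n$. The martingale $Z^n_t=Y_{k(t)}$
satisfies
\begin{equation}\label{equi}
 E(Z^n_t-Z^n_s)^2\le\|g\|_2^2\,(t-s)+\varepsilon_n,\qquad s<t .
\end{equation}
The variables $Z^n_t$ are bounded in $L^2$. Along a subsequence, the
finite-dimensional distributions therefore converge at rational times,
and then at all times by (\ref{equi}). Let $Z$ be the limit. It is a
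martingale by uniform integrability, and
$E(Z_t-Z_s)^2\le\|g\|_2^2(t-s)$. Hence it is continuous in probability
and has a c\`adl\`ag version, which we choose. Its pairs $(Z_s,Z_t)$ are
TP$_2$ by Lemma \ref{lem:basic}(a).

\smallskip
(iii) \emph{The Markov property.} Fix $s<t$ and a bounded $1$-Lipschitz
function $\psi$. We apply Lemma \ref{lem:lip} to the pair
$(U_{k(s)},U_{k(t)})$ and the function $h_{k(t)}$. This gives uniformly
bounded $1$-Lipschitz functions $\psi_n$ such that
\[
 E\bigl[G(Z^n_{s_1},\ldots,Z^n_{s_j})\,\psi(Z^n_t)\bigr]
 =E\bigl[G(Z^n_{s_1},\ldots,Z^n_{s_j})\,\psi_n(Z^n_s)\bigr]
\]
for all $s_1,\ldots,s_j\le s$ and all bounded continuous $G$. A
subsequence of $(\psi_n)$ converges locally uniformly to a $1$-Lipschitz
function $f_s$. In the limit,
\[
 E[\psi(Z_t)\mid Z_w,\,w\le s]=f_s(Z_s).
\]
Thus $Z$ is a Markov process, and Lemma \ref{lem:lowther} gives
(\ref{AC}).

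\smallskip
(iv) \emph{The strong Markov property.} Put $f_t=\psi$. For $s\le t$, let
$s(j)=\min\{t,\,2^{-j}(\lfloor2^js\rfloor+1)\}$, and define the Borel
function $f(s,x)=\limsup_jf_{s(j)}(x)$. Almost surely, for all $s\le t$,
the values $f_{s(j)}(Z_{s(j)})$ converge to the c\`adl\`ag version of
$E[\psi(Z_t)\mid\cF_s]$, by the regularization theorem for martingales.
Moreover,
\[
 |f_{s(j)}(Z_{s(j)})-f_{s(j)}(Z_s)|\le|Z_{s(j)}-Z_s|\to0 .
\]
Hence $f(s,Z_s)$ is that version, and (\ref{SM}) holds.

\smallskip
(v) \emph{The end values.} We have
$(Z^n_0,Z^n_1)=(T_{C_n}g(U_0),\,g(U_{k_n}))$. The convergence $C_n\to C$
implies that $\int_0^uT_{C_n}\chi\to\int_0^uT_C\chi$ for step functions
$\chi$, and hence for all $\chi\in L^2$. For $\chi=g$ these integrals are
convex in $u$, so $T_{C_n}g\to T_Cg$ almost everywhere. Now $U_0$ is
uniform, and the monotone functions $T_Cg$ and $g$ are continuous almost
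everywhere. It follows that $(Z^n_0,Z^n_1)$ converges in distribution to
$(T_Cg(U),g(V))$.
\end{proof}

We shall use two elementary constructions. First, if $k$ is nondecreasing
on a set that carries $X_0$, then
\begin{equation}\label{line}
 X_t=(1-t)X_0+t\,k(X_0)
\end{equation}
has continuous paths. It is strong Markov, because $X_0$ is a Borel
function of $(t,X_t)$ for $t<1$.

Second, suppose that the final law of one almost-continuous diffusion is
the initial law of another. Run them in succession, conditionally
independently given their common value, and rescale time. The result is
an almost-continuous diffusion. Indeed, (\ref{AC}) is immediate. To
obtain (\ref{SM}) across the junction, we take the function $f$ of the
second process and apply (\ref{SM}) for the first process to
$f(0,\cdot)$.

\begin{proof}[Proof of Theorem \ref{thm:diff}]
Let $(\xi,\eta)$ be TP$_\infty$, with marginal distribution functions $F$
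and $G$. With uniform variables $W$ and $W'$, independent of each other
and of $(\xi,\eta)$, put
\[
 U=(1-W)F(\xi-)+WF(\xi),\qquad V=(1-W')G(\eta-)+W'G(\eta).
\]
Then $U$ and $V$ are uniform, $\xi=F^{-1}(U)$ and $\eta=G^{-1}(V)$. The
sequence $U,\xi,\eta,V$ is a Markov chain whose first and last steps are
comonotone. By Lemma \ref{lem:basic}, $(U,V)$ is TP$_\infty$. In the
martingale case, we apply Lemma \ref{lem:mart} with $g=G^{-1}$ and note
that $E[\eta\mid U]=E[\eta\mid\xi]=\xi$.

In the general case we take $g=\arctan G^{-1}$. Lemma \ref{lem:mart}
gives a process $Z$ with $(Z_0,Z_1)$ distributed as
$(k(\xi),\arctan\eta)$, where $k(\xi)=E[\arctan\eta\mid\xi]$ and $k$ is
nondecreasing. We run three processes in succession: the motion
(\ref{line}) from $\xi$ to $k(\xi)$, the process $Z$, and the motion
(\ref{line}) from $Z_1$ to $\tan Z_1$. By Lemma \ref{lem:lip}, the
conditional law of $\eta$ given $\xi$ depends only on $k(\xi)$. The two
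end values therefore have the distribution of $(\xi,\eta)$.

The other implication is the argument of Karlin and McGregor \cite{KM},
which we give in the present setting. Fix $s<t$ and intervals
$I_1<\cdots<I_r$ and $J_1<\cdots<J_r$. Let $X^1,\ldots,X^r$ be
independent copies of $X$, and let $f_j$ be the function in (\ref{SM})
for $\psi=\1_{J_j}$. By independence,
\[
 D_w=\det\bigl(f_j(w,X^i_w)\bigr),\qquad s\le w\le t,
\]
is a bounded right-continuous martingale. Let $\mathcal E$ be the event
that $X^i_s\in I_i$ for all $i$. Let $\tau$ be the infimum of the times
$w\in[s,t]$ at which $X^1_w<\cdots<X^r_w$ fails, with $\tau=\infty$ if
there is none.

On $\mathcal E\cap\{\tau\le t\}$, right-continuity gives
$X^i_\tau\ge X^{i+1}_\tau$ for some $i$. If this inequality were strict,
the two copies would have changed order without meeting, either by a
rational time or by time $t$. By (\ref{AC}), this has probability zero.
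Thus two rows of $D_\tau$ coincide, and $D_\tau=0$. Optional stopping now
yields
\begin{align*}
 \det\bigl(\Pr(X_s\in I_i,X_t\in J_j)\bigr)
 &=E[D_t;\,\mathcal E]=E[D_t;\,\mathcal E,\,\tau=\infty]\\
 &=\Pr(\mathcal E,\ \tau=\infty,\ X^i_t\in J_i\text{ for all }i)\ge0 .
\end{align*}
Hence every pair $(X_s,X_t)$ is TP$_\infty$. This completes the proofs of
Theorems \ref{thm:diff} and \ref{thm:main}.
\end{proof}

\begin{remark}
Martingales that are almost-continuous diffusions extend the local
volatility models of mathematical finance; see Lowther \cite{Lowther2}.
In the square-integrable case, Theorem \ref{thm:diff} determines all the
joint laws at two dates that such martingales can have.
\end{remark}

\section{Diffusions: Continuity of the paths}\label{sec:cont}

We show first that the total positivity found in \cite{DKLR} is an
instance of the Karlin--McGregor theorem for continuous paths.

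\begin{theorem}\label{thm:spline}
Let the degree and the knots be arbitrary, and let $R$ be totally
positive; for example, $R=Q$. Then the B-spline copula (\ref{CR}) is the
distribution function of $(X_0,X_1)$ for a strong Markov process with
continuous paths.
\end{theorem}

The process is assembled from the Markovian mixtures of Brownian bridges
studied by Jamison \cite{Jamison}.

\begin{lemma}\label{lem:bridge}
Let $(\xi,\eta)$ have distribution $e^{xy}\alpha(\dd x)\beta(\dd y)$,
where $\alpha$ and $\beta$ are $\sigma$-finite measures and
$\int e^{xy}\beta(\dd y)$ is finite on an open set $O$ that carries
$\alpha$. Let $W$ be an independent standard Brownian bridge. Then
$X_t=(1-t)\xi+t\eta+W_t$ is strong Markov.
\end{lemma}

\begin{proof}
Let $p_t$ be the heat kernel, and let $s<1$. Given $(\xi,\eta)=(x,y)$,
the path up to time $s$ has density $p_{1-s}(X_s,y)/p_1(x,y)$ with
respect to Brownian motion started at $x$. In Bayes' formula the factor
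$e^{xy}$ cancels. The conditional law of $\eta$, given the path up to
time $s$, is therefore proportional to
\[
 \exp\Bigl(\frac{2yX_s-sy^2}{2(1-s)}\Bigr)\beta(\dd y).
\]
Given also $\eta$, the rest of the path is a Brownian bridge from $X_s$
to $\eta$. For bounded continuous $\psi$, it follows that
$E[\psi(X_t)\mid X_w,w\le s]=f(s,X_s)$. By dominated convergence, $f$ is
continuous at every point of $(0,t)\times\mathbb R$ and of
$\{0\}\times O$. Hence $f(s,X_s)$ is right-continuous.
\end{proof}

An increasing homeomorphism transfers such a process to any open
interval. A mixture of finitely many of them, living in disjoint
intervals, is again strong Markov, because the position identifies the
interval.

\begin{proof}[Proof of Theorem \ref{thm:spline}]
Inserting one knot expresses the old B-splines in terms of the new ones
through a nonnegative bidiagonal matrix \cite{Boehm,dBD}. We insert knots
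until each has multiplicity $d+1$. By the Binet--Cauchy formula, the
density of (\ref{CR}) takes the form $\sum_{i,j}p_{ij}b_i(u)b_j(v)$, where
$P=(p_{ij})$ is totally positive with entries of sum one. Here the $b_i$
are the Bernstein densities of degree $d$ on the separate knot intervals,
listed in their natural order. With the chain of Lemma
\ref{lem:whitney}(a), we obtain a Markov chain
\[
 U,\ K_0,\ K_1,\ \ldots,\ K_N,\ V,
\]
in which $U$ and $V$ have conditional densities $b_{K_0}$ and $b_{K_N}$.
The pair $(U,V)$ has the required law. It suffices to realize each step
by a continuous strong Markov process.

On a knot interval, let $z\in(0,1)$ be the relative position, and use the
coordinate $\theta=\log(z/(1-z))$. For $\ell=0,\ldots,d$,
\[
 z^\ell(1-z)^{d-\ell}\,\dd z=e^{\ell\theta}\,\gamma(\dd\theta),\qquad
 \gamma(\dd\theta)=\frac{e^\theta\,\dd\theta}{(1+e^\theta)^{d+2}} .
\]
We represent the index of the $\ell$th Bernstein density of this interval
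by its point $\theta=\ell$. The indices are thereby placed at points
$x_1<x_2<\cdots$. The integral $\int e^{x\theta}\gamma(\dd\theta)$ is
finite for $-1<x<d+1$. Lemma \ref{lem:bridge}, applied in each knot
interval, therefore realizes the steps from $U$ to $x_{K_0}$ and from
$x_{K_N}$ to $V$.

For the step from $K_{k-1}$ to $K_k$, surround the points $x_i$ by
disjoint open intervals. From $x_i$, run a bridge to one of two points
$x_i^-<x_i^+$ of its interval, according as $K_k$ takes the smaller or
the larger of its two permitted values. This is Lemma \ref{lem:bridge}
with $\alpha$ a point mass. Then $x_{K_k}$ is a nondecreasing function of
the new position, and the motion (\ref{line}) completes the step.
\end{proof}

The checkerboard copulas $C_{P^{(n)}}$ are B-spline copulas of degree
zero. Thus Theorems \ref{thm:main} and \ref{thm:spline} have the
following consequence.

\begin{corollary}\label{cor:dense}
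The closure of the set of copulas that are distribution functions of
$(X_0,X_1)$, for strong Markov processes $X$ with continuous paths, is
$\cT_\infty$.
\end{corollary}

The closure cannot be omitted. Let $\xi$ and $\eta$ be the minimum and
the maximum of two independent uniform variables. Their density
$2\cdot\1\{0<x<y<1\}$ is TP$_\infty$ \cite{Karlin}, and their copula is
\begin{equation}\label{minmax}
 C(u,v)=v-\bigl(\max\{\sqrt v+\sqrt{1-u}-1,\,0\}\bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:no}
The copula (\ref{minmax}) belongs to $\cT_\infty$, but it is not the
distribution function of $(X_0,X_1)$ for any process that has continuous
paths and is strong Markov in the sense of (\ref{SM}).
\end{theorem}

\begin{proof}
Suppose that $X$ is such a process. We realize $\xi$ and $\eta$ as
strictly increasing functions of $X_0$ and $X_1$. Fix $t\in(0,1)$, and
let $\rho$ and $\kappa$ be the conditional laws of $\xi$ and $\eta$ given
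$X_t$. By the Markov property, $(\xi,\eta)$ has law $E[\rho\otimes\kappa]$.
We claim that, almost surely,
\begin{equation}\label{two}
 \kappa\text{ is a point mass or is uniform on an interval }(b,1).
\end{equation}

Let primes refer to an independent copy. The pairs $(\xi,X_t)$ and
$(X_t,\eta)$ are TP$_2$ by the proof of Theorem \ref{thm:diff}. Fix
$c\in(0,1)$, and take intervals $I_1<I_2$ in $(0,c)$ and $J_1<J_2$ in
$(c,1)$. The density of $(\xi,\eta)$ is constant on $(0,c)\times(c,1)$,
so the corresponding minor is zero. By the Binet--Cauchy formula,
\[
 E\Bigl[\bigl(\rho(I_1)\rho'(I_2)-\rho(I_2)\rho'(I_1)\bigr)
 \bigl(\kappa(J_1)\kappa'(J_2)-\kappa(J_2)\kappa'(J_1)\bigr)\Bigr]=0 .
\]
By (\ref{mlr}), the product inside the expectation is nonnegative. It
therefore vanishes almost surely, simultaneously for all such intervals
with rational endpoints.

Condition on the event $\mathcal E_c$ that $\rho((0,c))>0$ and
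$\kappa((c,1))>0$. Let $\rho_c$ and $\kappa_c$ be the normalized
restrictions of $\rho$ to $(0,c)$ and of $\kappa$ to $(c,1)$. We have
shown that two independent copies satisfy $\rho_c=\rho'_c$ or
$\kappa_c=\kappa'_c$ almost surely. It follows that one of $\rho_c$ and
$\kappa_c$ is almost surely constant. Indeed, if $\rho_c$ is not
constant, then an infinite sequence of copies contains two with different
$\rho_c$. Every other copy differs in $\rho_c$ from one of these two, so
all copies have the same $\kappa_c$. Since $E[\rho\otimes\kappa]$ is
uniform on $(0,c)\times(c,1)$, the constant measure is uniform.

Let $b$ and $b^+$ be the smallest and largest points of the support of
$\kappa$. Since $\xi<\eta$, the measure $\rho$ is carried by $(0,b]$. The
event $\{b<c<b^+\}$ is thus contained in $\mathcal E_c$, and on it
$\rho_c$ is not uniform on $(0,c)$. Consequently $\kappa_c$ is uniform on
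$(c,1)$, almost surely on this event. Using all rational $c$, we conclude
that $\kappa$ consists of an atom of some mass $p\in[0,1]$ at $b$ and a
uniform part on $(b,1)$.

Suppose that $0<p<1$ with positive probability. If two copies have this
property and $b<b'$, then the expression
$\kappa(J_1)\kappa'(J_2)-\kappa(J_2)\kappa'(J_1)$ is positive for
$J_1=(b,b')$, $J_2=\{b'\}$, and negative for $J_1=\{b'\}$, $J_2=(b',1)$.
By (\ref{mlr}), this has probability zero. Hence $b$ is almost surely
constant on $\{0<p<1\}$, and $\eta$ has an atom at that constant. This is
impossible, and (\ref{two}) is proved.

Now consider the c\`adl\`ag martingales
$S^{(j)}_t=E[(1-\eta)^j\mid\cF_t]$, $j=1,2$. By (\ref{SM}), each is of the
form $f(t,X_t)$. Since $X$ is continuous, they are predictable, and a
bounded predictable martingale is continuous \cite[Chapter I]{JS}. They
never vanish, because their final values are positive. The ratio
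$S^{(2)}_t/(S^{(1)}_t)^2$ is therefore continuous on $[0,1]$. By
(\ref{two}), it belongs to $\{1,4/3\}$ at every rational time, so it is
constant. But it equals $4/3$ at $t=0$ and $1$ at $t=1$. This
contradiction completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:no} shows that jumps must be allowed in Theorems
\ref{thm:main} and \ref{thm:diff}. We have not characterized the smaller
class of distributions that admit continuous paths. In particular, we do
not know whether it contains every distribution with a smooth density all
of whose minors are strictly positive.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Baker} Baker, R.: An order-statistics-based method for
constructing multivariate distributions with fixed marginals. J.
Multivariate Anal. \textbf{99}, 2312--2327 (2008)

\bibitem{BB} Bj\"orner, A., Brenti, F.: Combinatorics of Coxeter Groups.
Springer, New York (2005)

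\bibitem{Boehm} Boehm, W.: Inserting new knots into B-spline curves.
Comput.-Aided Des. \textbf{12}, 199--201 (1980)

\bibitem{dBD} de Boor, C., DeVore, R.: A geometric proof of total
positivity for spline interpolation. Math. Comp. \textbf{45}, 497--504
(1985)

\bibitem{BJ} Boubel, C., Juillet, N.: The Markov-quantile process
attached to a family of marginals. J. \'Ec. polytech. Math. \textbf{9},
1--62 (2022)

\bibitem{Brenti} Brenti, F.: Combinatorics and total positivity. J.
Combin. Theory Ser. A \textbf{71}, 175--218 (1995)

\bibitem{Cryer} Cryer, C.W.: Some properties of totally positive
matrices. Linear Algebra Appl. \textbf{15}, 1--25 (1976)

\bibitem{DNO} Darsow, W.F., Nguyen, B., Olsen, E.T.: Copulas and Markov
processes. Illinois J. Math. \textbf{36}, 600--642 (1992)

\bibitem{DellacherieMeyer} Dellacherie, C., Meyer, P.-A.: Probabilities
and Potential, Volumes A and B. North-Holland, Amsterdam (1978, 1982)

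\bibitem{DKLR} Dou, X., Kuriki, S., Lin, G.D., Richards, D.: Dependence
properties of B-spline copulas. arXiv:1902.04749 (2019)

\bibitem{DM} D\"umbgen, L., M\"osching, A.: On stochastic orders and
total positivity. arXiv:2209.07868 (2022)

\bibitem{Fallat} Fallat, S.M.: Bidiagonal factorizations of totally
nonnegative matrices. Amer. Math. Monthly \textbf{108}, 697--712 (2001)

\bibitem{FS} Frydman, H., Singer, B.: Total positivity and the embedding
problem for Markov chains. Math. Proc. Cambridge Philos. Soc.
\textbf{86}, 339--344 (1979)

\bibitem{Goodman} Goodman, G.S.: A probabilistic representation of
totally positive matrices. Adv. in Appl. Math. \textbf{7}, 236--252
(1986)

\bibitem{JS} Jacod, J., Shiryaev, A.N.: Limit Theorems for Stochastic
Processes, 2nd edn. Springer, Berlin (2003)

\bibitem{Jamison} Jamison, B.: The Markov processes of Schr\"odinger. Z.
Wahrsch. Verw. Gebiete \textbf{32}, 323--331 (1975)

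\bibitem{Karlin} Karlin, S.: Total Positivity, Vol. I. Stanford
University Press, Stanford (1968)

\bibitem{KM} Karlin, S., McGregor, J.: Coincidence probabilities. Pacific
J. Math. \textbf{9}, 1141--1164 (1959)

\bibitem{KM2} Karlin, S., McGregor, J.: A characterization of birth and
death processes. Proc. Nat. Acad. Sci. U.S.A. \textbf{45}, 375--379
(1959)

\bibitem{Kellerer} Kellerer, H.G.: Markov-Komposition und eine Anwendung
auf Martingale. Math. Ann. \textbf{198}, 99--122 (1972)

\bibitem{Loewner} Loewner, C.: On totally positive matrices. Math. Z.
\textbf{63}, 338--340 (1955)

\bibitem{Lowther} Lowther, G.: Limits of one-dimensional diffusions. Ann.
Probab. \textbf{37}, 78--106 (2009); arXiv:0712.2428

\bibitem{Lowther2} Lowther, G.: Fitting martingales to given marginals.
arXiv:0808.2319 (2008)

\bibitem{Schoenberg} Schoenberg, I.J.: On P\'olya frequency functions. I.
The totally positive functions and their Laplace transforms. J. Analyse
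Math. \textbf{1}, 331--374 (1951)

\bibitem{Whitney} Whitney, A.M.: A reduction theorem for totally positive
matrices. J. Analyse Math. \textbf{2}, 88--92 (1952)

\end{thebibliography}

\end{document}
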